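# Calibration-Free Recovery of Multi-Coil fMRI Tensors from Regular Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated functional magnetic resonance imaging (fMRI) has been cast as the completion of a regularly sampled tensor, with guarantees that rest on uniqueness of the canonical polyadic decomposition (CPD). We ask what regular samples determine when the tensor obeys the usual signal equation: a rank-$R$ image sequence seen through $K$ static coils. We show that its CPD is generically not unique, and that low CP rank does not determine the missing entries. The signal equation does determine them, although neither the coil maps nor the temporal subspace is known. Suppose that the acceleration factor is $n\ne K+1$, that each $k$-space line is visited $q$ times, and that the image has enough pixels. Then a generic scan is determined, up to $n$ shifts that one further sample resolves, if and only if $R\le(q-1)\min(n,K)$. The case $n=K+1$ is an exception, in which $K$ coils act as $K-1/K$. We also give an algebraic reconstruction algorithm.

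## I. Introduction

Fast MRI scans sample $k$-space regularly. Keeping every $n$-th line accelerates the scan $n$-fold and superimposes $n$ pixels. Two kinds of redundancy help to separate them: the coils weigh the pixels differently [2], and the image sequence has low rank [3]. Methods such as $k$-$t$ SENSE [4] and $k$-$t$ PCA [5] exploit both coils and temporal correlation, shifting the sampled lines from frame to frame. They rely on coil maps and training data, which take time to acquire.

Several methods estimate this information from the accelerated scan itself [6], [7]. The closest in modeling is that of Trzasko and Manduca [8], who use low-rank structure in time and across coils without calibration. To our knowledge, none of them comes with identifiability conditions. Lobos et al. [9] proved a negative result: under uniform sampling, structured low-rank matrix models cannot distinguish an image from a shifted copy. Guarantees for blind calibration and demixing [10], [11] assume known subspaces or sparsity.

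Kanatsoulis, Fu, Sidiropoulos and Akçakaya [1] obtained guarantees by a different route. They view the scan as a $k$-space × time × coil tensor. The shifted lines form $n$ sub-tensors, whose CPDs are aligned through one fully sampled frame. Like the fiber sampling theory of [12], this requires a unique CPD. A multi-coil scan, however, is a very special tensor. This raises a question. *What is the CP rank of an fMRI tensor, and how far can regular sampling accelerate its acquisition?*

**Contributions:** We first show that the CP rank is generically $RK$ and that the uniqueness needed in [1] fails. We then find the exact limit of calibration-free recovery for every $n\neq K+1$. For $n=K+1$, we show that counting parameters gives the wrong answer, and we find the required number of visits to each line to within one. No smoothness or sparsity is assumed. Finally, we reconstruct the scan by linear algebra, in polynomial time, when each line is visited $R$ times. For fixed $n\le K$ and $R\ge n(n-1)$, a variant reaches the identifiability limit.

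## II. Signal Model and Preliminaries

A scan with $I$ pixels, $J$ frames and $K$ coils is a tensor

$$\underline X(i,t,c)=(v_t^Tu_i)\,s_i(c),\qquad u_i,v_t\in\mathbb C^R,\quad s_i\in\mathbb C^K. \tag{1}$$

Here $v_t^Tu_i$ is the image sequence and the $s_i$ are the coil maps. Let $V\in\mathbb C^{J\times R}$ have rows $v_t^T$, $t=0,\dots,J-1$, and let $\mathcal R(\underline X)$ be the span of the frames $\underline X(:,t,:)$. The set $\mathcal M$ of tensors (1) consists of those with $\dim\mathcal R(\underline X)\le R$ whose slabs $\underline X(i,:,:)$ have rank at most one. It is a closed irreducible variety.

A statement holds *generically* if it holds for all parameters outside a set of measure zero. Throughout, $n,R,K\ge2$ and $J\ge\max(n,R)$.

The scanner measures the spatial DFT of $\underline X$. Frame $t$ keeps the lines $k_y\equiv t \pmod n$, where $n$ divides the number of lines. We call $t \bmod n$ the *class* of the frame, and $n$ consecutive frames a *cycle*.

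The pixels fall into $P=I/n$ groups, whose members are spaced by $1/n$ of the field of view. We index them by $(x,m)$, with $1\le x\le P$ and $m\in\mathbb Z_n$. Put $\omega=e^{-2\pi \mathrm i/n}$ and $\Omega=\operatorname{diag}(\omega^t)$. After an invertible transform of each frame, the samples are the $J\times K$ matrices

$$Y_x=\sum_{m\in\mathbb Z_n}\Omega^mVZ_{x,m},\qquad Z_{x,m}=u_{x,m}s_{x,m}^T. \tag{2}$$

We write $\mathcal V_m=\operatorname{range}(\Omega^mV)$ and $\hat Z_{x,a}=\sum_m\omega^{ma}Z_{x,m}$. The matrix $S_x\in\mathbb C^{n\times K}$ has rows $s_{x,m}^T$.

A frame of class $a$ is observed through the *fold* $f_a$, which sums over $m$ with weights $\omega^{ma}$. The space $f_a\mathcal R(\underline X)$ is the row space of $[\hat Z_{1,a},\dots,\hat Z_{P,a}]$ when $V$ has rank $R$. For $P\ge R$ it generically has dimension $R$, so $f_a$ is injective on $\mathcal R(\underline X)$.

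One ambiguity is unavoidable. The $n$ *ghosts*

$$\omega^{-kt}\,\underline X\big((x,m-k),t,c\big),\qquad k\in\mathbb Z_n,$$

lie in $\mathcal M$ and have the same samples. They are the dynamic counterpart of the shifted copies in [9]. We call $\underline X$ *identifiable* if no other member of $\mathcal M$ has its samples.

In $k$-space, ghost $k$ differs from $\underline X$ by the factor $\omega^{k(k_y-t)}$. One further nonzero sample with $k_y-t$ coprime to $n$ therefore singles out an identifiable scan.

We use the following standard fact several times.

**Lemma 1.** *Let $\mathcal G$ be a quasi-projective variety, $\Theta$ an affine space, and $\mathcal Z\subset\mathcal G\times\Theta$ a closed set containing no $\{g\}\times\Theta$. If $P>\dim\mathcal G$, then for generic $\theta_1,\dots,\theta_P$ no $g$ has $(g,\theta_x)\in\mathcal Z$ for all $x$.*

Indeed, the tuples $(g,\theta_1,\dots,\theta_P)$ in question have dimension at most $\dim\mathcal G+P(\dim\Theta-1)<P\dim\Theta$.

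## III. The CP Rank of a Multi-Coil Scan

**Theorem 1.** *Let $P\ge RK$ and let $\underline X\in\mathcal M$ be generic.*

1. *Its CP rank is $RK$. Its CPD is not essentially unique, and neither is that of any of the $n$ sampled sub-tensors.*
2. *If the regular samples are supplemented by fewer than $R$ complete frames, then infinitely many tensors of CP rank at most $RK$ agree with all the data.*

The proof is in Appendix A. This does not contradict [1], whose theorems assume generic CP factors and whose experiments use the CPD as an approximation. It shows that those theorems do not cover (1). The CP model ignores the fact that every pixel slab has rank one, and we now make use of it.

## IV. Identifiability from Regular Samples

### A. Strategy and insight

A pixel group has $n(R+K-1)$ parameters of its own. It can reveal something about the shared matrix $V$ only if it supplies more equations than that.

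**Theorem 2.** *Let $P\ge R$. Suppose that $J=nq$ and $R>(q-1)\min(n,K)$, or that $n\le K$ and $J<n+R$. Then a generic $\underline X\in\mathcal M$ shares its samples with infinitely many members of $\mathcal M$.*

The proof is in Appendix A. Sufficiency is harder, because the surplus equations of different groups may constrain $V$ in the same directions, however many groups there are. This does happen when $n=K+1$.

### B. At least as many coils as superimposed pixels

**Theorem 3.** *Let $n\le K$, $P>nR$ and $J\ge n+R$. For a generic image sequence, $\underline X$ is identifiable for every choice of coil maps such that all $S_x$ have rank $n$.*

The proof is in Appendix B. The rank condition is the one SENSE needs when the maps are known. The idea is that the column space of each $Y_x$ meets every $\mathcal V_m$, and no other $R$-dimensional subspace meets all these column spaces.

### C. Acceleration beyond the number of coils

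**Theorem 4.** *Let $n\ge K+2$, $J=nq$ and $P\ge nR(R+1)$. A generic $\underline X\in\mathcal M$ is identifiable if and only if $R\le(q-1)K$.*

The proof is in Appendices C and D. It has three parts. First, the Jacobian of one pixel group loses rank only in codimension at least two. Second, any change of $V$ that every group can compensate must then be compensated by a function without poles, which forces the change to be trivial. This leaves finitely many solutions. Third, a spare frame reduces them to the ghosts. The last part adapts the familiar principle that one more generic measurement turns finite recovery into unique recovery; see, e.g., [13].

### D. The exceptional case

**Theorem 5.** *Let $n=K+1$, $J=nq$ and $P\ge nR(R+1)$. A generic $\underline X\in\mathcal M$ is identifiable if $R\le(q-1)(K-1/K)$. It shares its samples with infinitely many members of $\mathcal M$ if $R>q(K-1/K)$.*

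The proof is also in Appendices C and D. Up to scaling and a change of basis, there is only one generic configuration of $K+1$ vectors in $\mathbb C^K$. All pixel groups therefore see the same coil geometry, and they can miss the same directions of $V$.

### E. Discussion

If $V$ and the coil maps were known, (2) would be a linear system, and its unique solvability would require $R\le q\min(n,K)$. For $n\ne K+1$, *not knowing them costs at most one cycle*. When $R\le\min(n,K)$, it suffices to visit each line twice.

As an example, take the dimensions of the single-slice scan in [1], namely $I=104^2$, $J=490$ and $K=32$, and let $R=20$. The CP rank is $640$. At this rank, Proposition 1 of [1] would allow only $n\le3$, even if its hypotheses held. Theorem 3 allows $n=13$, and needs only 33 frames, none of them complete.

## V. Algorithmic Framework

We consider two regimes:

- **(a)** $J\ge nR$ and $P\ge\binom n2R^2$, with any $K\ge2$.
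- **(b)** $n\le K$, $R\ge n(n-1)$, $J\ge n+R$ and $P\ge\binom{n+R}n$.

We start from the first $nR$ frames in (a), and from the first $n+R$ in (b). Step 1 linearizes minors, in the spirit of [14]. Step 2 is the joint block diagonalization technique of [15].

### A. Step 1: Computing annihilating forms

In (a), compute the space $\mathcal N$ of skew-symmetric matrices $N$ with $Y_x^TNY_x=0$ for all $x$.

In (b), compute the alternating $n$-forms that vanish on the column space of every $Y_x$. Let $\mathcal N$ be spanned by the 2-forms obtained from them by fixing $n-2$ arguments. Pass to the quotient by the common kernel of $\mathcal N$.

### B. Step 2: Extracting a temporal subspace

Solve the linear equations $E^TN=NE$, $N\in\mathcal N$, and compute the eigenspaces of a generic solution $E$. In (a), let $\mathcal V'$ be one eigenspace. In (b), let $\mathcal V'$ be the preimage of the sum of all but one.

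### C. Step 3: Unfolding

In (a), solve (2) for the $Z_{x,m}$, using a basis of $\mathcal V'$ in place of $V$. In (b), intersect the column space of $Y_x$ with each $\Omega^m\mathcal V'$, and then solve (2) for the coil vectors.

The recovered frames span an $R$-dimensional space. Each later frame is the element of that space with the observed fold.

**Theorem 6.** *In either regime, the three steps return a ghost of a generic $\underline X\in\mathcal M$. Besides one eigendecomposition, they use polynomially many arithmetic operations in (a), and polynomially many for fixed $n$ in (b).*

The proof is in Appendix E.

## VI. Conclusion

A multi-coil scan of a generic low-rank image sequence has no unique CPD. It is nevertheless determined by regular samples without calibration, and for $n\neq K+1$ we found the exact limit.

The results concern the exact model (1). We have not analyzed noise or run experiments, and the bounds on $P$ are not optimized. For $n>K$ the coil maps are assumed generic, and we have no efficient algorithm when $J<nR$. The last cycle in Theorem 5 also remains open.

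## Appendix A: Proof of Theorems 1 and 2

*Theorem 1.* The DFT preserves CP rank and uniqueness. In $k$-space the entries are $v_t^Tz_{k,c}$, with $z_{k,c}\in\mathbb C^R$. For the positions $k$ with $k_y\equiv a$, the matrices $[z_{k,1},\dots,z_{k,K}]$ arise from the $\hat Z_{x,a}$ by an invertible transform in $x$. As $P\ge RK$, they generically span $\mathbb C^{R\times K}$.

The horizontal slabs therefore span $\mathcal V_0\otimes\mathbb C^K$, and the CP rank is at least $RK$. Expanding these slabs in any product basis $b_j\otimes c_l$ gives a decomposition with $RK$ terms. The basis $(c_l)$ is arbitrary, so the CPD is not unique. The same argument applies to each sub-tensor, with $V$ restricted to its frames.

For part 2, choose $h\ne0$ with $h^Tv_t=0$ on the complete frames. Choose $g\neq0$ with $h^Tg=0$, and let $G=I_R+gh^T$. Some frame $t_1$ has $h^Tv_{t_1}\ne0$; let $a$ be its class. Replace $v_t$ by $Gv_t$ for $t\equiv a$, and replace $z_{k,c}$ by $G^{-T}z_{k,c}$ for $k_y\equiv a$.

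The regular samples do not change. Neither do the complete frames, whose $v_t$ are fixed by $G$. The CP rank remains at most $RK$. For $k_y\not\equiv a$, the entry at time $t_1$ changes by $(h^Tv_{t_1})(g^Tz_{k,c})$, which is not always zero. Scaling $g$ gives infinitely many completions. ∎

*Theorem 2.* We have $\dim\mathcal M=R(J-R)+Pn(R+K-1)$. Each $Y_x$ has rank at most $\kappa=\min(n,K)$, so the data lie in a variety of dimension $P\kappa(J+K-\kappa)$. Either hypothesis gives

$$\kappa(J+K-\kappa)\le n(R+K-1).$$

This inequality is strict if $R=J$, and otherwise $R(J-R)>0$. Hence $\dim\mathcal M$ exceeds the dimension of the data, and the generic fiber is infinite. ∎

## Appendix B: Proof of Theorem 3

We work with the first $n+R$ frames until the last step. Generically, for every $H\subset\mathbb Z_n$ with $|H|\ge2$ and every $x,m$,

$$\dim\sum_{k\in H}\mathcal V_k\ge R+|H|, \tag{3}$$

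$$\dim\big(\mathcal V_m+\operatorname{span}\{\Omega^kVu_{x,k}:k\ne m\}\big)=R+n-1. \tag{4}$$

These are open conditions, so one example for each suffices. After a shift, assume that $0\in H$ and $m=0$. Take $k'\in H\setminus\{0\}$, and let $w$ be the indicator vector of the last two frames.

The vectors $\Omega^k\mathbf 1$, $k\in H$, are independent on the first $n$ frames. The vectors $w$ and $\Omega^{k'}w$ vanish there and are independent. Extend these $|H|+2$ vectors by $R-2$ further independent ones, and let $\mathcal V_0$ be spanned by the latter together with $\mathbf 1$ and $w$. This gives (3). With $H=\mathbb Z_n$ and $Vu_{x,k}=\mathbf 1$, it also gives (4).

Since $S_x$ has rank $n$, the column space of $Y_x$ is

$$\mathcal E_x=\operatorname{span}\{\Omega^mVu_{x,m}:m\in\mathbb Z_n\}.$$

By (4), it has dimension $n$ and meets each $\mathcal V_m$ in a line.

Rado's theorem [16] states that subspaces $U_m$ of a vector space have linearly independent representatives if and only if $\dim\sum_{m\in H}U_m\ge|H|$ for all $H$. Let $\mathcal V'$ be an $R$-dimensional subspace different from every $\mathcal V_m$. The images of the $\mathcal V_m$ modulo $\mathcal V'$ are nonzero, and by (3) they satisfy Rado's condition. So dependence of the vectors $\Omega^mVu_m$ modulo $\mathcal V'$ is a proper closed condition on $(u_m)$.

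These $\mathcal V'$ form a variety of dimension $nR<P$. By Lemma 1, the $\mathcal V_m$ are the only $R$-dimensional subspaces that meet every $\mathcal E_x$ nontrivially. None of these conditions involves the coil maps.

Now let $\underline X'\in\mathcal M$, with primed parameters, have the same samples. Since $Y_x$ has rank $n$, the vectors $\Omega^mV'u'_{x,m}$ form a basis of $\mathcal E_x$. Any $R$-dimensional space containing $\operatorname{range}V'$ therefore meets every $\mathcal E_x$, and so is some $\mathcal V_k$. Replacing $\underline X'$ by a ghost, assume that $k=0$.

Then $\Omega^mV'u'_{x,m}$ spans $\mathcal E_x\cap\mathcal V_m$. After rescaling, it equals $\Omega^mVu_{x,m}$, which forces $S'_x=S_x$. Finally, $S_x$ has full row rank, so (2) determines the images on all $J$ frames. Thus $\underline X'=\underline X$. ∎

## Appendix C: Proof of Theorems 4 and 5

Put $p=q-1$. Since $R$ is an integer, the two sufficient conditions read

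$$n\ge K+2,\ R\le pK\qquad\text{or}\qquad n=K+1,\ R\le pK-\lceil p/K\rceil. \tag{5}$$

For sufficiency, we first take the smallest $q$ satisfying (5), so that $q\le R+1$. Delete one frame $t_0$, of arbitrary class $a_0$. Until Step 3, $V$ denotes the remaining $nq-1$ rows.

For one pixel group, write $\theta=(u_m,s_m)_m$ and $Z(\theta)=(u_ms_m^T)_m$. Define

$$\mathcal T_m=\{ys_m^T+u_mb^T:y\in\mathbb C^R,\ b\in\mathbb C^K\},\qquad \mathcal T_\theta=\bigoplus_m\mathcal T_m,$$

and let $\pi_V(\Delta)=\sum_m\Omega^mV\Delta_m$.

Call $(\theta,V)$ *nonsingular* if the Jacobian of $\theta\mapsto\pi_V(Z(\theta))$ has its largest possible rank, $n(R+K-1)$. Equivalently, all $u_m,s_m$ are nonzero and $\pi_V$ is injective on $\mathcal T_\theta$.

**Lemma 2.** *Under (5), the set $\mathcal D$ of singular pairs $(\theta,V)$ has codimension at least two.*

This is proved in Appendix D. Fix a generic $V$. It has rank $R$, and the singular $\theta$ form a set of codimension at least two.

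**Step 1: Changes of $V$ that every group can compensate.** Suppose that a matrix $E$, of the same size as $V$, satisfies

$$\pi_E(Z(\theta))\in\pi_V(\mathcal T_\theta) \tag{6}$$

for all nonsingular $\theta$. We claim that $E=VG$ for some $G$.

Let $\Delta(\theta)\in\mathcal T_\theta$ be the unique solution of $\pi_V(\Delta)=\pi_E(Z(\theta))$. It is holomorphic on the nonsingular set. By the second Riemann extension theorem [17], a holomorphic function extends across an analytic set of codimension at least two. Hence $\Delta$ is entire.

Uniqueness gives $\Delta(\alpha u,\beta s)=\alpha\beta\,\Delta(u,s)$, so $\Delta$ is bilinear in $u=(u_m)$ and $s=(s_m)$. It is also unchanged by $(u_k,s_k)\mapsto(\tau u_k,s_k/\tau)$ for each $k$. Therefore

$$\Delta_m=\sum_kL_{mk}(u_ks_k^T)$$

for some linear maps $L_{mk}$.

Scaling $u_k$ preserves nonsingularity and $\mathcal T_m$, so each summand lies in $\mathcal T_m$. For $k\ne m$, the summand does not depend on $(u_m,s_m)$. Since $R,K\ge2$, only the zero matrix lies in $\mathcal T_m$ for generic $(u_m,s_m)$. Thus $L_{mk}=0$ for $k\neq m$.

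The equation $\pi_V(\Delta)=\pi_E(Z)$ is now a polynomial identity. Setting $u_m=0$ for $m\neq0$ gives $Eus^T=VL_{00}(us^T)$, which proves the claim.

**Step 2: Finitely many solutions.** Apply Lemma 1 to the projective space of matrices $E$ modulo those of the form $VG$. Its dimension is less than $nqR\le P$. The closed condition is that the Jacobian, augmented by the column $\pi_E(Z(\theta))$, has rank at most $n(R+K-1)$. It is proper by Step 1. So for generic $\theta_1,\dots,\theta_P$, condition (6) at these points already forces $E=VG$.

Consider a first-order perturbation $(E,\Delta_x)$ that leaves all samples unchanged:

$$\pi_E(Z(\theta_x))+\pi_V(\Delta_x)=0,\qquad\Delta_x\in\mathcal T_{\theta_x}.$$

Then $E=VG$, and nonsingularity gives $GZ_{x,m}+\Delta_{x,m}=0$. The tensor itself is therefore unchanged to first order.

It follows that sampling preserves the dimension of the model with $nq-1$ frames. Its generic fiber is finite. This fiber also avoids the proper closed subset where $\dim\mathcal R<R$, whose image has smaller dimension.

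**Step 3: Only the ghosts remain.** Restore frame $t_0$, and let $\underline X'\in\mathcal M$ have the same samples as $\underline X$. By Step 2, $\mathcal R(\underline X')$ belongs to a finite list of $R$-dimensional spaces that does not depend on $v_{t_0}$.

Frame $t_0$ of $\underline X$ is a generic element of $\mathcal R(\underline X)$, and its fold lies in $f_{a_0}\mathcal R(\underline X')$. Hence $f_{a_0}\mathcal R(\underline X)\subset f_{a_0}\mathcal R(\underline X')$, with equality by dimension. The class $a_0$ was arbitrary. So there are invertible matrices $H_a$ with $\hat Z'_{x,a}=H_a\hat Z_{x,a}$ for all $x$ and $a$. Writing $H_a=\sum_k\omega^{ka}C_k$, we obtain

$$Z'_{x,m}=\sum_kC_k\,u_{x,m-k}\,s_{x,m-k}^T. \tag{7}$$

Suppose that at least two $C_k$ are nonzero. Their ranges do not all lie in one line, because $H_0$ is invertible. So $C_ku$ and $C_{k'}u'$ are independent for some $k\ne k'$ and some $u,u'$. As $K\ge2$, the right side of (7) has rank at least two for some $\theta$.

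Such tuples $(C_k)$ form a variety of dimension $nR^2<P$. Every $Z'_{x,0}$ has rank at most one, so Lemma 1 excludes them all. Thus exactly one $C_k$ is nonzero, and it is invertible.

Consequently $\mathcal R(\underline X')$ is the frame span of ghost $k$. Every fold is injective on that span, so $\underline X'$ is that ghost. If there are further cycles, their frames lie in the same $R$-dimensional span and are determined in the same way. This proves sufficiency in both theorems. Necessity in Theorem 4 is Theorem 2.

**Step 4: Non-identifiability for $n=K+1$.** We use all $J$ frames. The hypothesis $R>q(K-1/K)$ is equivalent to

$$JK-nR<J-R. \tag{8}$$

By Theorem 2 we may assume that $R\le pK$. Nonsingular pairs then exist, as noted after (10) below.

Fix $e_0,\dots,e_K$ spanning $\mathbb C^K$ with $\sum_m e_m=0$. Generic coil vectors have the form $s_{x,m}=c_{x,m}G_xe_m$, with $G_x$ invertible. Hence $Y_xG_x^{-T}$ lies in

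$$\mathcal L(\mathcal V_0)=\sum_m\Omega^m\mathcal V_0\otimes e_m,$$

which has dimension $nR$ by nonsingularity. The space $\mathcal V^+=\{w:w\otimes e_0\in\mathcal L(\mathcal V_0)\}$ has codimension at most $JK-nR$. By (8), it strictly contains $\mathcal V_0$.

Let $\Gamma$ be the linear map with $\Gamma e_m=e_{m+1}$. Since $\Omega\otimes\Gamma$ preserves $\mathcal L(\mathcal V_0)$, we have $\mathcal L(\mathcal V')\subset\mathcal L(\mathcal V_0)$ for every $R$-dimensional $\mathcal V'\subset\mathcal V^+$. For $\mathcal V'$ near $\mathcal V_0$, equality holds by dimension.

Each such $\mathcal V'$ explains all the data with the same coil maps. By continuity, the resulting time courses span $\mathcal V'$, so these infinitely many tensors are distinct. ∎

## Appendix D: Proof of Lemma 2

Let $V_a$ collect the rows of $V$ in class $a$. The set $\mathcal D$ is cut out by minors of the Jacobian. It is invariant under the cyclic shift of $m$, and under the connected group generated by:

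- invertible row operations on each $V_a$;
- the maps $(u_m,v_t)\mapsto(gu_m,g^{-T}v_t)$, with $g\in GL_R$;
- the action of $GL_K$ on the $s_m$;
- separate scalings of each $u_m$ and each $s_m$.

**A slice.** Put $\ell=R-1$. Set every $u_m$ equal to the first coordinate vector, and let $V_a=\operatorname{diag}(1,W_a)$. Here $W_a$ has $\ell$ columns and $p$ rows, except that $W_{a_0}$ has $p-1$ rows.

An element of $\mathcal T_m$ has an arbitrary first row, and its remaining rows are $y_ms_m^T$ with $y_m\in\mathbb C^\ell$. In the kernel of $\pi_V$ the first rows vanish, by Fourier inversion. So the pair is nonsingular exactly when

$$\Phi(S,W):\ (y_m)_m\longmapsto\Big(W_a\sum_m\omega^{ma}y_ms_m^T\Big)_a \tag{9}$$

is injective.

For a $K$-subset $\Lambda\subset\mathbb Z_n$, let $S_\Lambda=(\omega^{m\lambda})_{m\in\mathbb Z_n,\lambda\in\Lambda}$, and put $\hat y_j=\sum_m\omega^{mj}y_m$. The equations $\Phi(S_\Lambda,W)y=0$ read $W_a\hat y_{a+\lambda}=0$. They split into $n$ blocks,

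$$W_{M_j}\hat y_j=0,\qquad M_j=j-\Lambda, \tag{10}$$

where $W_M$ stacks the $W_a$ with $a\in M$. If $R\le pK$, each block has at least $pK-1\ge\ell$ rows. Hence generic $W$ gives a nonsingular pair, for every $\Lambda$.

Suppose now that $\mathcal D$ has a hypersurface component $\{\varphi=0\}$, with $\varphi$ irreducible. The connected group above preserves this component, so it multiplies $\varphi$ by a character. We derive a contradiction in three steps.

**Step 1: For $\Lambda=\{0,\dots,K-1\}$, the restriction $\varphi(S_\Lambda,W)$ is a nonzero constant.**

A block with more rows than columns loses rank only in codimension at least two. So if the restriction is not constant, it vanishes on the irreducible hypersurface $\det W_M=0$, for some square block $M=M_j$. A square block requires $a_0\in M$ and $R=pK$. By (5), we then have $n\ge K+2$.

Take a generic point of this hypersurface. The other blocks are injective there. The kernel of $\Phi$ is spanned by one $y$, with $\hat y_j=\xi\neq0$ and all other $\hat y_i$ zero.

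Near this point, a Schur complement gives equations for the non-injective locus in $(S,W)$. Their differentials are $\psi^T(d\Phi)y$, for $\psi$ in the left kernel of $\Phi$. We show that two of them are independent. The locus then lies in a submanifold of codimension two, which is impossible because it contains the hypersurface $\varphi=0$ through this point.

Varying $W_M$ gives a nonzero class in the cokernel of block $j$. It remains to find a variation with a nonzero class in the cokernel of another block.

The indices $j'$ with $a_0\notin M_{j'}$ form $n-K\ge2$ consecutive residues, none equal to $j$. Since $n\geq4$, one of them has cyclic distance $d\ge2$ from $j$. For $M'=M_{j'}$ we get

$$|M'\setminus M|=\min(d,K,n-K)\ge2.$$

Choose distinct $a,a'\in M'\setminus M$. Perturb column $\lambda=j'-a$ of $S_\Lambda$ in the direction $(\omega^{m(j-a)})_m$. Then $(d\Phi)y$ equals $W_a\xi$ in position $(a,\lambda)$, which belongs to block $j'$, and is zero elsewhere.

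If this vector were in the range of $\Phi$, some $\xi'\in N:=\ker W_{M'\setminus\{a\}}$ would satisfy $W_a\xi'=W_a\xi$. At our point, the rows from $M\cap M'$ are independent, and the $W_b$ with $b\notin M$ are unconstrained. Thus $\dim N=\ell-(K-1)p=p-1$. Also $\xi\notin N$, because $W_{a'}\xi\ne0$.

The $p$-dimensional space $N+\mathbb C\xi$ does not depend on $W_a$, so the generic $p$-row matrix $W_a$ is injective on it. This forces $\xi=\xi'\in N$, a contradiction. The second class is therefore nonzero.

**Step 2: $\varphi$ depends only on $S$.**

The polynomial $\varphi$ is homogeneous of a common degree in all rows of a given $V_a$. By Step 1, this degree is zero whenever $W_a$ has a row. So $\varphi$ involves at most one row $v^T$ of $V$, namely the single row of $V_{a_0}$ when $p=1$.

Take a point of the slice with $S=S_\Lambda$, where $\varphi\ne0$. The matrix $g=\operatorname{diag}(1,\tau,1,\dots,1)$ fixes its $u_m$ and $v$. Hence the character of $GL_R$ is trivial.

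By the first fundamental theorem [18], the $GL_R$-invariant polynomials in vectors and covectors are generated by their pairings. So $\varphi$ is a polynomial in $S$ and the $v^Tu_m$. Being homogeneous in each $u_m$, it is a polynomial in $S$ times a monomial in these pairings. By irreducibility, either $\varphi=\varphi(S)$, or $\varphi$ is proportional to some $v^Tu_m$.

In the second case, shift invariance shows that $\prod_mv^Tu_m$ divides every minor defining $\mathcal D$. This product has degree $n$ in $v$. But $v$ enters only $K<n$ rows of the Jacobian, each linearly, and some minor is nonzero. So $\varphi=\varphi(S)$.

It now suffices to find a zero $S$ of $\varphi$ and a $W$ for which $\Phi(S,W)$ is injective.

**Step 3a: The case $n\ge K+2$.** Consider the matrices $S$ with rows

$$s_m^T=\big(1,\ \omega^m,\ \dots,\ \omega^{m(K-2)},\ \alpha\omega^{m(K-1)}+\beta\omega^{mK}\big).$$

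Because $GL_K$ acts on $\varphi$ by a character, $\varphi$ is homogeneous of positive degree in the last column. It therefore vanishes for some $(\alpha,\beta)\ne(0,0)$. If $\alpha\beta=0$, then (10) supplies $W$. Assume that $\alpha\beta\ne0$.

First consider (9) with $y_m\in\mathbb C^K$ and one generic row $w_a^T$ in every class. The first $K-1$ columns of $S$ show that $w_{j-K+2},\dots,w_j$ annihilate $\hat y_j$. So there are scalars $c_j$ with

$$w^T\hat y_j=c_j\det(w,w_{j-K+2},\dots,w_j)\quad\text{for all }w.$$

The last column then gives $\alpha\,c_{a+K-1}\,\delta_a+\beta\,c_{a+K}\,\delta'_a=0$ for all $a$, where

$$\delta_a=\det(w_a,w_{a+1},\dots,w_{a+K-1}),\qquad \delta'_a=\det(w_a,w_{a+2},\dots,w_{a+K}).$$

A nonzero solution has all $c_j\neq0$, and hence requires

$$\alpha^n\prod_a\delta_a=(-\beta)^n\prod_a\delta'_a.$$

Since $n\ge K+2$, the set $\{a,a+2,\dots,a+K\}$ is not a cyclic interval. The two products thus have different irreducible factors, and the equation fails for generic $w_a$. So this auxiliary map is injective.

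Now take $p$ copies, $W_a=I_p\otimes w_a^T$, acting on $\mathbb C^{pK}$. As $\ell\le pK-1$, we may restrict the $y_m$ to an $\ell$-dimensional subspace annihilated by one row of $W_{a_0}$, and delete that row. The resulting $W$ has the required size, and $\Phi(S,W)$ is injective.

**Step 3b: The case $n=K+1$.** Row scalings and $GL_K$ act transitively on the matrices $S$ whose maximal minors are all nonzero. So $\varphi$ is proportional to one of these minors. After a shift, we may take $\varphi=\det(s_0,\dots,s_{K-1})$.

Choose $s_0,\dots,s_{K-1}$ spanning a hyperplane and summing to zero, and choose $s_K$ outside it. Stack all $W_a$ into one matrix $W$, listing its $np-1$ rows cyclically by class, starting at $a_0+1$. Let $\Omega$ denote the corresponding diagonal matrix. Then $\Phi y=0$ says that $Wy_K=0$ and that

$$\Omega^mWy_m=z,\qquad m=0,\dots,K-1,$$

for a common vector $z$.

Cut the rows into at most $p+\lceil p/K\rceil$ consecutive groups of size at most $K$. The vectors that sum to zero on each group form a space of dimension at least $pK-\lceil p/K\rceil-1$, which is at least $\ell$ by (5). Choose $W$ injective with range in this space.

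Then $\Omega^{-m}z$ sums to zero on each group for $m=0,\dots,K-1$. The classes within a group are distinct, so this Vandermonde system gives $z=0$. Hence $y=0$, and $\Phi(S,W)$ is injective. ∎

## Appendix E: Proof of Theorem 6

We first show that $\mathcal N$ consists of all block diagonal skew-symmetric matrices in a suitable basis.

*Regime (a).* Generically, the $R$ rows of $V$ in each class are independent. By Fourier inversion, $Q=[V,\Omega V,\dots,\Omega^{n-1}V]$ is then invertible. If $N_{mk}$ are the blocks of $Q^TNQ$, then for one pixel group

$$Y^TNY=\sum_{m<k}(u_m^TN_{mk}u_k)\,(s_ms_k^T-s_ks_m^T).$$

This vanishes identically exactly when all off-diagonal blocks vanish. Apply Lemma 1 to the projective space of off-diagonal parts, which has dimension $\binom n2R^2-1$. It follows that $\mathcal N$ has the stated form, with blocks $\mathcal V_m$.

*Regime (b).* Each class contains at least $n$ of the first $n+R\ge n^2$ frames. By the same Fourier argument, the $n$-dimensional annihilators $\mathcal V_m^\perp=\Omega^{-m}\mathcal V_0^\perp$ are generically independent. Choose coordinates in which $\mathcal V_m$ is defined by the vanishing of the coordinates in $B_m$, where the $B_m$ are disjoint $n$-sets.

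By Lemma 1, the computed $n$-forms are exactly those that vanish on $\mathcal V_0\times\dots\times\mathcal V_{n-1}$. Wedge products from these spaces span the same space as certain coordinate $n$-vectors: those whose index set $H$ can be listed as $i_0,\dots,i_{n-1}$ with $i_m\notin B_m$. By Hall's marriage theorem, such a listing fails to exist only when $H$ is some $B_m$.

The computed forms are thus spanned by the determinants on the blocks $B_m$. Fixing $n-2$ arguments gives all skew forms on each block. Their common kernel is $\bigcap_m\mathcal V_m$, and the preimage of the sum of all blocks except the $m$-th is $\mathcal V_m$.

*Both regimes.* Work in the block basis, and let $E^TN=NE$ for all $N\in\mathcal N$. Taking $N$ supported on block $m$ gives $N_{mm}E_{mk}=0$ for $k\ne m$. The blocks have size at least two, so $E_{mk}=0$.

Within a block, take $N=ab^T-ba^T$ with $a,b$ independent. The equation becomes $(E^Ta)\cdot b=a\cdot(E^Tb)$, as products of linear forms. Hence $E^Ta$ is a multiple of $a$ for every $a$, and $E$ is scalar on each block. Conversely, every such $E$ is a solution. A generic solution has the blocks as its eigenspaces, so $\mathcal V'$ is the temporal subspace of a ghost.

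Step 3 recovers that ghost on the initial frames, by invertibility of $Q$ in (a) and by (4) in (b). Injectivity of the folds gives the remaining frames. All linear systems have polynomial size, except the first one in (b), which has $\binom{n+R}n$ unknowns. ∎
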